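# Extrapolation Speeds Up Variance Reduced Stochastic Algorithms by Exactly a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex quadratic problems, one extrapolation of $T$ proximal-gradient iterates improves the error from $O(1/T)$ to $O(1/T^2)$. Hybrid acceleration schemes apply such steps to the iterates of variance reduced stochastic methods. We determine how much one step can gain there. For SAGA and L-SVRG with $N$ components, fixed $p$, and $N^{1+1/p}\le T\le N^p$, the best worst-case error is of order $1/(T\log T)$.

The upper bound is attained by fixed weights on $O(\log T)$ iterates. The lower bound holds with high probability for the best point, chosen in hindsight, in the span of all component gradients at all iterates. It therefore covers Anderson acceleration, regularized nonlinear acceleration and limited-memory BFGS, with any memory size.

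## 1 Introduction

The subject of this paper is the finite-sum problem

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad \Phi(x)=F(x)+g(x),\qquad F(x)=\tfrac1N\sum_{i=1}^N f_i(x), \tag{1}
$$

where the $f_i$ are convex and $L$-smooth and $g$ is convex. Variance reduced methods such as SAGA [2] and L-SVRG [3] solve it with $O(1)$ component gradients per iteration on average. They are slow when the condition number $\kappa$ is much larger than $N$.

Sadeghi and Giselsson [1] proposed a hybrid scheme for this situation. It combines a variance reduced *basic method* with safeguarded steps computed from a history of iterates, by Anderson acceleration [4], limited-memory BFGS (lBFGS) [5] or vector extrapolation. Their analysis concerns almost sure convergence and gives no rate.

The usual justification for such steps comes from quadratic problems. There, the iterates of the deterministic gradient method span a Krylov space, and a single extrapolation recovers the accelerated rate [6, 16]. We ask whether a run of the stochastic basic method contains the same information: *how much can one acceleration step extract from $T$ variance reduced iterates on a quadratic problem?*

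We show that it can extract a factor $\log T$, and in the worst case no more. In terms of the condition number, halving the error with one extrapolation takes $\Theta(\kappa/\log\kappa)$ basic steps, compared with $O(\sqrt\kappa)$ deterministic steps. The obstruction is that each iterate can carry a faint record of the most recently sampled indices. These records make the gradients quantitatively linearly independent, which rules out the large cancelling weights that Chebyshev acceleration needs.

The closest earlier work is by Scieur, d'Aspremont and Bach [7]; see also [8]. They bound the error of regularized extrapolation through the ratio of noise to current error, recover the Chebyshev rate as this ratio vanishes, and report gains for SAGA and SVRG. Their bounds do not determine the worst-case gain for these methods. The trade-off between the size of the weights and the rate is studied in [6, 9]. A related logarithm appears in the Markov inequality of Borwein and Erdélyi [10] for polynomials with restricted coefficients. Those works impose a restriction on the weights, whereas we prove that the stochastic run forces one.

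For deterministic gradient descent on general smooth convex functions, simple extrapolation of the output gives lower-order gains [11, 12]. Methods with complexity $\widetilde O(N+\sqrt{N\kappa})$ exist [13–15], but they change the points at which gradients are evaluated. To our knowledge, both the logarithmic gain and the matching lower bound are new.

Section 2 collects three classical facts. Section 3 describes the basic method and Section 4 the extrapolation steps. Section 5 states the results and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

For $A\succeq0$ we write $\|x\|_A^2=\langle x,Ax\rangle$. The proximal map is $\operatorname{prox}_{\lambda g}(v)=\operatorname{argmin}_x\{g(x)+\|x-v\|^2/(2\lambda)\}$. Logarithms are natural. We use the following facts.

**(F1)** Define the polynomial $P_m(s)=\sum_{j=1}^m \omega_js^{j-1}$ by

$$
P_m(\cos^2\vartheta)=\frac{\sin((2m-1)\vartheta)}{(2m-1)\sin\vartheta}.
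$$

Then $P_m(1)=1$ and $(1-s)P_m(s)^2\le m^{-2}$ on $[0,1]$. The three-term recurrence for Chebyshev polynomials of the second kind gives $\sum_j|\omega_j|\le9^m$.

**(F2)** Let $w_0,\dots,w_n$ be the extreme points of the Chebyshev polynomial of degree $n\geq1$ for the interval $[\varrho/(64n^2),\varrho]$. Let $l_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial. Then $\sum_jl_jP(w_j)=P(0)$ whenever $\deg P\le n$. The $l_j$ alternate in sign, so

$$
\sum_j|l_j|=\cosh\big(2n\operatorname{artanh}\tfrac1{8n}\big)\le1.04 .
$$

**(F3)** Let $\mathcal I\subset(\frac12,1)$ be a compact interval of positive length. By the two-constants theorem [17, Section 4.3], there is $\sigma>0$ with the following property. If a polynomial $\phi$ has modulus at most $1$ on the complex unit disc and at most $\eta\le1$ on $\mathcal I$, then $|\phi(w)|\le\eta^\sigma$ for $|w|\le\frac12$.

Now let $\phi$ have $n$ variables, with $|\phi|\le1$ on the unit polydisc and $|\phi|\le\eta$ on $\mathcal I^n$. Apply the preceding statement one variable at a time, and then Cauchy's estimate. This shows that every coefficient of degree at most $J$ in each variable has modulus at most $2^{nJ}\eta^{\sigma^n}$.

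## 3 Problem formulation and basic method

**Assumption 3.1.**

1. Each $f_i$ is a convex quadratic with Hessian $H_i\preceq LI$.
2. The function $g$ is a convex quadratic, possibly zero, with Hessian $H_g$.
3. Problem (1) has a solution $x^\star$.
4. The step size is $\lambda=\alpha/L$ for a fixed $\alpha\in(0,\frac12)$.

This is the step size range of [1] under uniform sampling. The basic method is

$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\lambda g}\big(x^k-\lambda\widehat\nabla^k\big),\qquad
\widehat\nabla^k=\nabla f_{i_k}(x^k)-y^k_{i_k}+\tfrac1N\textstyle\sum_i y_i^k,\\
y_i^{k+1}&=y_i^k+\varepsilon_i^k\big(\nabla f_i(x^k)-y_i^k\big).
\end{aligned}\tag{2}
$$

The draws $(i_k,\varepsilon^k)$ are independent over $k$, and $i_k$ is uniform on $\{1,\dots,N\}$. In SAGA, $\varepsilon_i^k=\mathbf 1[i_k=i]$. In L-SVRG, all $\varepsilon_i^k$ equal one Bernoulli$(1/N)$ variable that is independent of $i_k$. Unless stated otherwise, $y_i^0=\nabla f_i(x^0)$.

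Let $z=(x,y_1,\dots,y_N)$ and $y_i^\star=\nabla f_i(x^\star)$. The primal–dual norm of [1] is

$$
\|z\|_\Gamma^2=\|x\|^2+\lambda N|y|^2,\qquad |y|^2:=\frac1{NL}\sum_i\|y_i\|^2 .
$$

We translate so that $z^\star=0$, which makes (2) a random linear recursion. Put

$$
H=\tfrac1N\textstyle\sum_iH_i,\qquad A=H+H_g,\qquad Q=(I+\lambda H_g)^{-1},\qquad G=Q(I-\lambda H).
$$

Then $\operatorname{gap}(x):=\Phi(x)-\Phi(x^\star)=\frac12\|x\|_A^2$, and $G$ is the proximal-gradient map. Up to sign, the dual part of the residual in [1] is $r(z)=(H_ix-y_i)_{i=1}^N$.

The next two propositions hold for every deterministic $z^0$, with $C$ depending only on $\alpha$. They are proved in Appendices A.1 and A.2.

**Proposition 3.1.** *We have $\mathbb E\|z^k\|_\Gamma^2\le\|z^0\|_\Gamma^2$ for all $k$, and*

$$
\sum_{k\ge0}\mathbb E\big(|r(z^k)|^2+|y^k|^2+\|x^{k+1}\|_A^2\big)\le\frac C\lambda\|z^0\|_\Gamma^2 .
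$$

**Proposition 3.2.** *We have*

$$
\sum_{k\ge0}\mathbb E\|x^k-G^kx^0\|_A^2\le CN\big(\|x^0\|_A^2+|y^0|^2\big).
$$

## 4 Extrapolation scheme

**Admissible acceleration steps.** After $T$ basic steps, define

$$
\mathcal V_T=x^0+\operatorname{span}\{\nabla f_i(x^t),\ \nabla g(x^t):\ 1\le i\le N,\ 0\le t\le T\},\qquad
\mathcal W_T=\mathcal V_T\cup G\mathcal V_T .
$$

An acceleration step may return any point of $\mathcal W_T$. It may choose this point with full knowledge of the problem and of the draws.

Since $x^{k+1}-x^k=-\lambda(\widehat\nabla^k+\nabla g(x^{k+1}))$, the set $\mathcal V_T$ contains every affine combination of the iterates. This covers vector extrapolation of the $x^k$ or of the $z^k$. It also contains every lBFGS step for $\Phi$ built from the iterates, with scalar initial matrix and any step length. Anderson's point $\sum_kc_kGx^k$, where $\sum_kc_k=1$, lies in $G\mathcal V_T$.

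The following simple choice will turn out to be optimal in order.

> **Algorithm 1: Extrapolation with memory $m$**
>
> **Input:** $z^0$, a budget $T\ge\max\{N,3\}$, and $1\le m\le n:=\lfloor T/3\rfloor$.
>
> 1. Set $K=\lfloor n/m\rfloor$. Draw $\tau$ uniformly from $\{n+1,\dots,2n\}$, independently of the run.
> 2. Run (2) for $T$ steps.
> 3. Return $\hat x=\sum_{j=1}^m\omega_jx^{\tau+jK}$, with the weights of (F1).

**Description of the algorithm.** The first third of the run lets the dual residual become small. The remaining iterates are then close to a deterministic trajectory, and $m$ widely spaced ones are combined. The weights do not depend on the problem, and no extra gradients are evaluated.

## 5 Convergence results

*Notation.* Let $R=\|z^0-z^\star\|_\Gamma$. The symbols $c,C$ denote positive constants that may change between occurrences. They depend only on $\alpha$ and, where it appears, on the integer $p\ge1$. "Large $N$" means $N\ge N_0(p,\alpha)$.

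**Theorem 5.1.** *Under Assumption 3.1, Algorithm 1 with SAGA or L-SVRG satisfies*

$$
\mathbb E\operatorname{gap}(\hat x)\le\frac{CR^2}{\lambda T}\Big(\frac1m+81^m\frac NT\Big).
$$

*In particular, $m=\lceil\frac1{10}\log(eT/N)\rceil$ gives*

$$
\mathbb E\operatorname{gap}(\hat x)\le\frac{CR^2}{\lambda T\log(eT/N)} .
$$

The proof is in Appendix A.3.

**Remark 5.1.** The gain requires negative weights. Take $g=0$ and $f_i(x)=x^2/(20\lambda T)$ in one dimension. Then $|x^t/x^0-1|\le e^{0.3}-1$ for $t\le T$, so every convex combination of the iterates has gap at least $cR^2/(\lambda T)$.

The next result is the main ingredient of the lower bound. It is proved in Appendices A.4 and A.5.

**Proposition 5.1.** *Let $N$ be large and $N\le T\le N^p$. For each of SAGA and L-SVRG, there is a problem satisfying Assumption 3.1 in which $f_i$ and $g$ are quadratic forms, $\|x^0\|=1$, $A\succeq I/(2\lambda T)$, and the following holds with probability at least $1-1/N$. For all real coefficients $c_{a,t}$, the point*

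$$
x=x^0+\lambda\sum_{t=0}^T\Big(c_{0,t}\nabla g(x^t)+\sum_{a=1}^Nc_{a,t}\nabla f_a(x^t)\Big) \tag{3}
$$

*satisfies*

$$
\|x\|\ge T^{-C}\sum_{a=1}^N\sum_{t=0}^T|c_{a,t}| .
$$

*For L-SVRG, $g=0$. For SAGA, $H_g$ is diagonal and $H_g\preceq LI$.*

**Theorem 5.2.** *Let $N$ be large and $N\le T\le N^p$. For each of SAGA and L-SVRG, there is a $\mu$-strongly convex problem satisfying Assumption 3.1, with $x^0\ne x^\star$ and $\mu\ge c/(\lambda T\log T)$, such that with probability at least $1-1/N$,*

$$
\min_{x\in\mathcal W_T}\operatorname{gap}(x)\ \ge\ \frac34\operatorname{gap}(x^0)\ \ge\ \frac{cR^2}{\lambda T\log T}.
$$

*The problem does not depend on the draws, and $g$ is of the form stated in Proposition 5.1.*

The proof is in Appendix A.6. The two theorems combine as follows; see Appendix A.7.

**Corollary 5.1.** *For SAGA and L-SVRG with large $N$, the following hold over the problems of Assumption 3.1.*

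1. *If $N^{1+1/p}\le T\le N^p$, the supremum of $\mathbb E\min_{x\in\mathcal W_T}\operatorname{gap}(x)/R^2$ is $\Theta\big(1/(\lambda T\log T)\big)$.*
2. *If $N^{1+1/p}\le\kappa\le N^p$, the least $T$ for which an acceleration step can halve the expected gap on every $(L/\kappa)$-strongly convex problem is $\Theta(\kappa/\log\kappa)$.*

**Remark 5.2.** With the deterministic basic method, one extrapolation halves the gap after $O(N\sqrt\kappa)$ component gradients; take $K=1$ in (8) below. For $N^{2+\epsilon}\le\kappa\le N^p$, this is asymptotically fewer than the stochastic basic methods need, even when they are followed by the best admissible step.

## 6 Conclusion

One acceleration step applied to a variance reduced run on a quadratic problem gains a logarithmic factor in the worst case. Memory $O(\log T)$ is as good as unlimited memory, up to a constant. In this range of $T$, a larger worst-case gain for a hybrid scheme must come from continuing to evaluate gradients at accelerated points. Our lower bound does not cover such repeated feedback.

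Three other cases remain open:

- the exact order for $T=N^{1+o(1)}$, where our bounds contain $\log(eT/N)$ and $\log T$ respectively;
- the lower bound for $T$ superpolynomial in $N$;
- the lower bound for SAGA with $g=0$.

The hard problems have dimension polynomial in $T$, and we have not optimized the constants.

## Appendix A

### A.1 Proof of Proposition 3.1

The first step is a special case of [1, Theorem 5.1]. Put $\Pi=|(H_ix^k)_i|^2\le\|x^k\|_H^2$ and $Y=|y^k|^2$. Conditionally on $z^k$,

$$
\mathbb E_k\|x^{k+1}\|^2\le\|x^k\|^2-2\lambda \Pi+2\lambda^2L(\Pi+Y),\qquad
N\,\mathbb E_k|y^{k+1}|^2=NY+\Pi-Y .
$$

Hence

$$
\mathbb E_k\|z^{k+1}\|_\Gamma^2\le\|z^k\|_\Gamma^2-\lambda(1-2\alpha)(\Pi+Y).
$$

Since $|r(z^k)|^2\le2(\Pi+Y)$, this proves everything except the bound on $\|x^{k+1}\|_A^2$.

Let $B=I-\lambda H$. The map $G=QB$ is self-adjoint and positive for the $B$-inner product, and $\lambda A=B(G^{-1}-I)$. Its eigenvalues $\gamma$ therefore lie in $(0,1]$. In a $B$-orthonormal eigenbasis,

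$$
\lambda\|x\|_A^2=\sum_\gamma(\gamma^{-1}-1)x_\gamma^2,\qquad \sum_\gamma x_\gamma^2=\|x\|_B^2\le\|x\|^2 . \tag{4}
$$

Summing a geometric series gives

$$
\lambda\sum_{t\ge1}\|G^tx\|_A^2\le\langle x,BGx\rangle\le\|x\|^2.
$$

The first inequality, applied with $x=B^{-1}e$, gives $\lambda\sum_{t\ge0}\|G^tQe\|_A^2\le\langle e,Qe\rangle\le\|e\|^2$.

We have $x^{k+1}=Gx^k-\lambda Qe_k$, where $e_k=r_{i_k}(z^k)-\frac1N\sum_ir_i(z^k)$. The $e_k$ are martingale differences, and $\mathbb E_k\|e_k\|^2\le L|r(z^k)|^2$. By their orthogonality,

$$
\sum_{t\ge0}\mathbb E\|x^t-G^tx^0\|_A^2\le\alpha\sum_{k\ge0}\mathbb E|r(z^k)|^2 . \tag{5}
$$

Adding $\sum_{t\ge1}\|G^tx^0\|_A^2\le\|x^0\|^2/\lambda$ completes the proof. ∎

### A.2 Proof of Proposition 3.2

We use a bias–variance decomposition of the kind familiar from least squares [18]. Write $z^{k+1}=Z_kz^k$, with independent and identically distributed linear maps $Z_k$. Put $\bar z^k=\mathbb Ez^k$ and $\xi_k=(Z_k-\mathbb EZ_k)\bar z^k$. Then

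$$
z^t=\bar z^t+\sum_{k<t}Z_{t-1}\cdots Z_{k+1}\xi_k .
$$

The vector $\xi_k$ is centered and depends only on draw $k$. The terms are therefore orthogonal in expectation, for every quadratic form. From (2),

$$
\mathbb E\|\xi_k\|_\Gamma^2\le(\lambda^2L+\lambda)|r(\bar z^k)|^2.
$$

Apply Proposition 3.1 to the run started at each $\xi_k$. This yields

$$
\sum_t\mathbb E|r(z^t)|^2\le C\sum_k|r(\bar z^k)|^2 . \tag{6}
$$

We have $\bar x^k=G^kx^0$ for $k\geq0$; set $\bar x^k=0$ for $k<0$. With $\rho=1/N$, solving the recursion for $\bar y^k$ gives

$$
r_i(\bar z^k)=H_i\sum_{j\ge1}\rho(1-\rho)^{j-1}(\bar x^k-\bar x^{k-j})-(1-\rho)^ky_i^0 . \tag{7}
$$

For $0<\gamma<1$,

$$
\sum_{k<j}\gamma^{2k}+\frac{(1-\gamma^j)^2}{1-\gamma^2}\le2j.
$$

Thus (4) gives $\sum_{k\geq0}\|\bar x^k-\bar x^{k-j}\|_A^2\le2j\|x^0\|_A^2$. Jensen's inequality in (7), together with $|(H_iv)_i|^2\le\|v\|_A^2$, now gives

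$$
\sum_k|r(\bar z^k)|^2\le4N\|x^0\|_A^2+2N|y^0|^2 .
$$

Combine this with (5) and (6). ∎

### A.3 Proof of Theorem 5.1

For $0<\gamma\le1$ we have $(1-\gamma)\gamma^{2K-1}\le(1-\gamma^K)/K$. Hence (4) and (F1) imply

$$
\|G^KP_m(G^K)x\|_A^2\le\frac{\|x\|_B^2}{\lambda Km^2}. \tag{8}
$$

By Proposition 3.1, there is a deterministic $s\in\{1,\dots,n\}$ with $\mathbb E(\|x^s\|_A^2+|y^s|^2)\le CR^2/(\lambda n)$. For $t\geq s$ put $v^t=x^t-G^{t-s}x^s$. Proposition 3.2, applied conditionally on $z^s$, gives

$$
\sum_{t\ge s}\mathbb E\|v^t\|_A^2\le \frac{CNR^2}{\lambda n}.
$$

The output decomposes as

$$
\hat x=G^KP_m(G^K)G^{\tau-s}x^s+\sum_j\omega_jv^{\tau+jK}.
$$

By (8) and $\mathbb E\|x^s\|^2\le R^2$, the first term has mean squared $A$-norm at most $R^2/(\lambda Km^2)$. By Cauchy–Schwarz and the uniform choice of $\tau$, that of the second term is at most

$$
\Big(\sum_j|\omega_j|\Big)^2\frac1n\sum_{t\ge s}\mathbb E\|v^t\|_A^2\le81^m\frac{CNR^2}{\lambda n^2}.
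$$

Since $K\ge n/(2m)$ and $n\ge T/5$, the first claim follows. For the stated $m$ we have $81^m\le81(eT/N)^{0.44}$, which gives the second. ∎

### A.4 Lemmas for the proof of Proposition 5.1

From here on, $N$ is large and $N\le T\le N^p$. Times are integers in $[0,T]$, and sequences are indexed by these times. Let $\delta_k$ be the $k$-th unit sequence. Let $S$ be the delay operator, with $(Su)_t=u_{t-1}$ and $(Su)_0=0$.

For an index $a$, let $\pi_a(t)$ be the last time $s<t$ with $\varepsilon_a^s=1$, or $0$ if there is none. Thus $y_a^t=\nabla f_a(x^{\pi_a(t)})$. Define

$$
(\mathcal M_au)_t=\mathbf 1[i_t=a]\,u_t+\big(\tfrac1N-\mathbf 1[i_t=a]\big)u_{\pi_a(t)},\qquad \mathcal M=\sum_a\mathcal M_a . \tag{9}
$$

When the $f_a$ are quadratic forms, $\widehat\nabla^t=\sum_aH_a(\mathcal M_ax)_t$. For fixed $t$, the absolute values of the coefficients in (9), summed over all $a$, total at most $3$.

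**Lemma A.1.** *For L-SVRG, $\mathcal M$ is the identity. For both methods, every sequence $c$ satisfies $\|c\|_1\le(2T+1)\|\mathcal M^\top c\|_1$.*

*Proof.* For L-SVRG all the $\pi_a$ coincide, so the stored terms cancel.

For SAGA, let $v=\mathcal Mu$ and $\bar u_t=\frac1N\sum_au_{\pi_a(t)}$. Then $\bar u_0=u_0=v_0$ and $\bar u_{t+1}=\bar u_t+(v_t-\bar u_t)/N$, so $|\bar u_t|\le\|v\|_\infty$. From $u_t=u_{\pi_{i_t}(t)}+v_t-\bar u_t$ we obtain $|u_t|\le(2t+1)\|v\|_\infty$ by induction. The claim follows by duality. ∎

Fix the parameters

$$
\nu=4p+2,\qquad \ell=2\nu,\qquad J=3\nu\ell,\qquad W=\ell(J+N^{9/8}).
$$

Let $I_t$ be the set of times within distance $W$ of $t$. For $k>J$, let $U_k=\{k-J,\dots,k-1\}$. We use the following terms.

- An index $a$ is *active* at time $t$ if $i_t=a$ or $\varepsilon_a^t=1$.
- A time $s\in U_k$ is *isolated* if $i_s$ is drawn at no other time within distance $2J$ of $k$.
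- Given $k$ and $t$, write $a'\rightsquigarrow a''$ if there are $\tau,\tau'\in I_t\setminus U_k$ with $1\le\tau'-\tau\le J$ such that $i_\tau=a'$ and $a''$ is active at $\tau'$.
- A time $s\in U_k$ is *$(a,t)$-suspect* if $i_s\rightsquigarrow a$, or if $s+1\in U_k$ and $i_s\rightsquigarrow i_{s+1}$.

**Lemma A.2.** *With probability at least $1-1/N$, the following hold for all $a$, all $t$ and all $k>J$.*

1. *$t-\pi_a(t)\le N^{9/8}$.*
2. *The index $a$ is active at most $N^{1/4}$ times in $I_t$.*
3. *Fewer than $2\nu$ times in $U_k$ are not isolated.*
4. *Fewer than $\nu$ times in $U_k$ are $(a,t)$-suspect.*

*Proof.* For fixed $a$ and $t$, item 1 fails with probability at most $(1-1/N)^{\lfloor N^{9/8}\rfloor}$. The count in item 2 is binomial with mean $O(N^{1/8})$, so by Chernoff's bound item 2 fails with probability at most $2^{-N^{1/4}}$. After a union bound, both are $o(1/N)$.

For item 3, reveal in order the indices at the at most $4J+1$ times within distance $2J$ of $k$. Each repeats an earlier one with conditional probability at most $4J/N$. So $\nu$ or more repeats occur with probability $O(N^{-\nu})$. The number of times that are not isolated is at most twice the number of repeats.

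For item 4, fix $(a,k,t)$ and condition on the draws outside $U_k$. We may assume that each index is active at most $N^{1/4}$ times in $I_t\setminus U_k$, since otherwise item 2 fails. The relation $\rightsquigarrow$ is now fixed, and each index has at most $JN^{1/4}$ predecessors. Reveal the indices in $U_k$ backwards in time. Each time is suspect with conditional probability at most $2JN^{-3/4}$. So $\nu$ or more suspect times occur with probability $O(N^{-3\nu/4})$.

There are $O(N^{2p+1})$ triples $(a,k,t)$, and $3\nu/4=3p+\frac32$. A union bound completes the proof. ∎

A *probe* is a sequence of the form

$$
S^{d_n}\mathcal M_{a_n}\cdots S^{d_1}\mathcal M_{a_1}b,\qquad 0\le n\le\ell+1,\quad 1\le d_j\le J,
$$

where the indices $a_j$ are arbitrary and $b$ is one of $(e^{-t/T})_t$, $(e^{-2t/T})_t$, $\delta_0,\dots,\delta_J$.

**Lemma A.3.** *On the event of Lemma A.2, every sequence $c$ satisfies*

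$$
\|c\|_1\le T^5\max_{v\text{ a probe}}|\langle c,v\rangle| .
$$

*Proof.* The idea is to single out a time $k$ by using indices that were drawn just before it.

*Step 1: construction.* Fix an index $a$ and a time $k>J$ at which $a$ is active. Split $U_k$ into $3\nu$ runs of $\ell$ consecutive times. By items 3 and 4, some run $s_1<\dots<s_\ell$ consists of isolated times that are not $(a,k)$-suspect. Put

$$
a_j=i_{s_j}\ (j\le\ell),\quad a_{\ell+1}=a,\quad d_j=1\ (j<\ell),\quad d_\ell=k-s_\ell,\quad s_0=\pi_{a_1}(s_1)<s_1 .
$$

With $\varphi(v)=e^{-v}-e^{-2v}$, define

$$
b_t=\frac{\varphi((t-s_0)/T)}{\varphi((s_1-s_0)/T)},\qquad
u=S^{d_\ell}\mathcal M_{a_\ell}\cdots S^{d_1}\mathcal M_{a_1}b .
$$

On $[-1,1]$, the ratio $\varphi(v)/v$ lies between two positive constants. Therefore

$$
b_{s_1}=1,\qquad b_{s_0}=0,\qquad b_t\le0\ \text{ for } t\le s_0,\qquad |b_t|\le C|t-s_0|.
$$

Moreover, $S\mathcal M_au$ is a combination of two probes with coefficients of modulus at most $CT$. We claim that

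$$
u_0=0,\qquad u_k\ge\tfrac34,\qquad \sum_{t\ne k:\ a\text{ active at }t}|u_t|\le\tfrac14 . \tag{10}
$$

The first assertion holds because $d_\ell\ge1$.

*Step 2: expansion into paths.* Let $a$ be active at $t$. By (9), $u_t$ is a sum over at most $2^\ell$ *paths* with endpoint $t$. To form a path, set $t'_{\ell+1}=t$. For $j=\ell,\dots,1$, set $t_j=t'_{j+1}-d_j$, which must be nonnegative, and make one of two moves:

- a *direct* move $t'_j=t_j$, with factor $\mathbf 1[i_{t_j}=a_j]$;
- a *stored* move $t'_j=\pi_{a_j}(t_j)$, with factor $\frac1N-\mathbf 1[i_{t_j}=a_j]$.

The value of the path is $b_{t'_1}$ times the product of its factors. We discard paths that have a zero factor.

Call level $j$ a *hit* if $i_{t_j}=a_j$, and a *miss* otherwise. The factor has modulus at most $1$ at a hit and equals $1/N$ at a miss. By item 1, the path lies in $[t-W,t]$. For $j\ge2$ we have $t'_j\ge1$, so $a_j$ is active at $t'_j$.

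Call a hit *stray* if $t_j\ne s_j$. Since $s_j$ is isolated, a stray hit has $|t_j-k|>2J$. Then $t_j$ and $t'_{j+1}$ both lie outside $U_k$, and they witness $a_j\rightsquigarrow a_{j+1}$. Thus a stray hit makes $s_j$ an $(a,\tilde t)$-suspect time whenever the path lies in $I_{\tilde t}$.

*Step 3: paths with $t_j\ne s_j$ for every $j$.* All hits of such a path are stray. By item 4 with $\tilde t=t$, there are fewer than $\nu$ hits, and hence more than $\nu$ misses. Summed over all endpoints, the absolute values of these paths total at most $C2^\ell T^2N^{-\nu}=o(1)$.

*Step 4: paths with $t_j=s_j$ for some $j$.* The difference $t_j-s_j$ is nondecreasing in $j$, and it equals $t-k$ at $j=\ell$. Hence $k\le t\le k+W$, and the path lies in $I_k$. By the choice of the run, it has no stray hits. Its hits are therefore exactly the levels with $t_j=s_j$, and these levels form an interval. By item 2, there are at most $2^\ell N^{1/4}$ such paths over all endpoints. There are four cases.

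- *No miss.* The endpoint is $k$, and all moves above level 1 are direct. The two possible moves at level 1 give the values $1$ and $0$.
- *One miss, at level 1.* The endpoint is $k$. The moves at levels 2 and 1 are stored, with factors $\frac1N-1$ and $\frac1N$, and all other moves are direct. Since $t_1<s_1$, we have $t'_1\le s_0$ and $b_{t'_1}\le0$. The value is nonnegative.
- *One miss, at level $\ell$.* Here $t'_1\in\{s_0,s_1\}$, so the value has modulus at most $1/N$.
- *Two or more misses.* Both $t'_1$ and $s_0$ lie in $I_k$, so the value has modulus at most $CW/N^2=O(N^{-7/8})$.

The last two cases contribute $O(N^{-5/8})$ in total. Together with Step 3, this proves (10).

*Step 5: conclusion.* Let $\eta$ be the maximum in the statement, and put $c^a=(S\mathcal M_a)^\top c$. By (9), $c^a$ is supported on time $0$ and the times at which $a$ is active. If $c^a\neq0$, choose $k$ to maximize $|c^a_k|$.

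If $k\le J$, then $|c^a_k|\le\eta$, because $S\mathcal M_a\delta_k$ is a probe. If $k>J$, then (10) gives

$$
\tfrac12\|c^a\|_\infty\le|\langle c^a,u\rangle|\le CT\eta .
$$

Summing over $a$ and using Lemma A.1, we obtain $\|S^\top c\|_1\le CNT^3\eta$. Finally, $\|c\|_1=|c_0|+\|S^\top c\|_1$, and $|c_0|\le\eta$ because $\delta_0$ is a probe. ∎

### A.5 Proof of Proposition 5.1

We build small problems whose iterates have the probes as Taylor coefficients, and take their direct sum.

*Step 1: chains.* Let $\mathcal I=[1-\alpha/2,\,1-\alpha/4]$. A *chain* is specified by a length $1\le n\le\ell+2$, indices $a_1,\dots,a_n$, and parameters

$$
\theta,q_1,\dots,q_n\in\mathcal I,\qquad q_0\in\mathcal I\cup\{e^{-1/T},e^{-2/T}\}.
$$

Its variable is $x=(x_0,\dots,x_n)$, and it starts at $(1,0,\dots,0)$. Define symmetric matrices $\Delta_a$ by

$$
\|x\|_{\Delta_a}^2=\sum_{j:\,a_j=a}(x_j-x_{j-1})^2,
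$$

and put $\Lambda=\operatorname{diag}(q_0,\dots,q_n)$. The functions are as follows.

- For L-SVRG, set $\iota=0$, $D=I-\Lambda$, $f_a(x)=\frac1{2\lambda}\big(\|x\|_D^2+\frac\theta T\|x\|_{\Delta_a}^2\big)$ and $g=0$.
- For SAGA, set $\iota=1$, $D=\Lambda^{-1}-I$, $f_a(x)=\frac{\theta}{2\lambda T}\|x\|_{\Delta_a}^2$ and $g(x)=\frac1{2\lambda}\|x\|_D^2$.

We have $0\preceq\Delta_a\preceq4I$ and $D\succeq I/(2T)$. For large $N$, all the Hessian bounds in Assumption 3.1 and in the proposition hold. Using Lemma A.1 in the case of L-SVRG, both methods obey

$$
x^{t+1}=\Lambda x^t-\frac\theta T\Lambda^\iota\sum_a\Delta_a(\mathcal M_ax)_t . \tag{11}
$$

For fixed draws, the iterates are polynomials in the parameters. The absolute row sums of $\Delta_a$ are at most $4$. So for complex parameters in the unit polydisc,

$$
\|x^t\|_\infty\le(1+12/T)^T\le e^{12}.
$$

By induction on $t$, the coordinate $x_j^t$ is divisible by $\theta^j$. Let $X_j$ be the sequence of its coefficients of $(\theta/T)^j$. Then (11) gives

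$$
X_0=(q_0^t)_t,\qquad X_j=\sum_{d\ge1}q_j^{\,d-1+\iota}S^d\mathcal M_{a_j}X_{j-1}. \tag{12}
$$

Hence every probe is a coefficient of $X_{n-1}$ for a suitable chain, of degree at most $J$ in each $q_j$. Here $q_0$ is either fixed at one of its two special values or treated as a variable.

*Step 2: the last coordinate.* Let $c_a=(c_{a,t})_t$. For L-SVRG, the sequence $c_0$ does not affect (3), and we redefine it as $\sum_{a\ge1}c_a$. For both methods, the last coordinate of the point (3) on a chain is then

$$
\phi=\sum_tc_{0,t}(1-q_n)q_n^{-\iota}x_n^t+\frac\theta T\sum_tc_{a_n,t}(x_n^t-x_{n-1}^t).
$$

This is a polynomial, because $x_n^t$ is divisible by $q_n$ when $\iota=1$. Put

$$
\|c\|=\|S^\top c_0\|_1+\sum_{a\ge1}\|c_a\|_1.
$$

Since $x_n^0=0$, the maximum modulus principle gives $|\phi|\le2e^{12}\|c\|$ on the unit polydisc.

By (12), the coefficient of $(\theta/T)^n$ in $\phi$ is

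$$
(1-q_n)\sum_{d\ge1}q_n^{d-1}\langle c_0,S^d\mathcal M_{a_n}X_{n-1}\rangle-\langle c_{a_n},X_{n-1}\rangle .
$$

Take the terms of degree $0$ and $1$ in $q_n$. For every index $a$ and every probe $v$, each of the numbers

$$
\langle c_0,S\mathcal M_av\rangle-\langle c_a,v\rangle,\qquad
-\langle c_0,S(I-S)\mathcal M_av\rangle \tag{13}
$$

is therefore $T^n$ times a coefficient of $\phi$ for some chain. That coefficient has degree at most $J$ in each variable.

Work on the event of Lemma A.2, and let $\eta$ be the largest modulus of the numbers (13). Lemma A.3, applied to the second family, gives

$$
\|\mathcal M_a^\top(I-S)^\top S^\top c_0\|_1\le T^5\eta .
$$

Sum over $a$ and use Lemma A.1. The inverse of $(I-S)^\top$ has $\ell^1$ operator norm $T+1$, so $\|S^\top c_0\|_1\le CT^8\eta$. Lemma A.3, applied to the first family, then gives $\|c_a\|_1\le CT^8\eta$ for every $a\geq1$. Thus

$$
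\|c\|\le T^{10}\eta .
$$

*Step 3: real parameters.* Since $\phi$ is linear in $c$, we may normalize $\|c\|=1$. By Step 2, some $\phi$ has a coefficient of modulus at least $T^{-\ell-12}$ and degree at most $J$ in each of its at most $\ell+4$ variables. By (F3), $|\phi|\ge T^{-C_1}$ at a point whose variable parameters all lie in $\mathcal I$. The constant $C_1$ depends only on $p$ and $\alpha$.

By Cauchy's estimate, $\phi$ is $C$-Lipschitz on this real box. Fix a grid in $\mathcal I$ of mesh $T^{-C_1-1}$. Then $|\phi|\ge\frac12T^{-C_1}$ at some grid point.

Take the direct sum of all chains whose parameters lie on this grid, allowing also the two special values of $q_0$. Their number $n_*$ is at most $T^C$, and the collection depends neither on the draws nor on $c$. Scale every starting point by $n_*^{-1/2}$, so that $\|x^0\|=1$. For every $c$, some coordinate of (3) then has modulus at least $\frac12n_*^{-1/2}T^{-C_1}\|c\|$. ∎

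### A.6 Proof of Theorem 5.2

The problem is a direct sum of two blocks. The first prevents large coefficients, and the second cannot be solved without them.

*The first block.* Take the problem of Proposition 5.1, and scale its starting point by $(100L)^{-1/2}$. Its initial gap is at most $0.01$, because $A\preceq2LI$. On this block,

$$
\operatorname{gap}(x)\ge\frac{\|x\|^2}{4\lambda T},\qquad \|Gx\|\ge\frac{\|x\|}3.
$$

Work on the event of Proposition 5.1. Suppose that a point of the form (3), or its image under $G$, has gap at most $1$ on this block. Then

$$
\sum_{a\ge1}\sum_t|c_{a,t}|\le T^{C_2}, \tag{14}
$$

where $C_2\geq1$ depends only on $p$ and $\alpha$.

*The second block.* Set $n=\lceil C_2\log T\rceil$ and $\varrho=e^{-6}n/T$, and take $w_j$ and $l_j$ from (F2). Let

$$
g=0,\qquad f_a(x)=\frac1{2\lambda}\sum_{j=0}^nw_jx_j^2\ \ \text{for all }a,\qquad x_j^0=\sqrt{2\lambda|l_j|/w_j}.
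$$

These functions are $L$-smooth for large $N$. The initial gap of this block is $\sum_j|l_j|\le1.04$, so the total initial gap is at most $1.05$.

On this block, $x_j^t=Y_t(w_j)x_j^0$, where the polynomials $Y_t$ satisfy $Y_0=1$ and $Y_{t+1}=Y_t-w(\mathcal MY)_t$. Hence $|Y_t(w)|\le e^{3T|w|}$ for all complex $w$.

*The lower bound.* Let $x\in\mathcal W_T$. If its total gap exceeds $1$, it already exceeds $\frac34\cdot1.05$. Otherwise (14) holds. The second block of $x$ is then $(P(w_j)x_j^0)_j$, where

$$
P(w)=(1-w)^{\chi}\Big(1+w\sum_{a\geq1}\sum_tc_{a,t}Y_t(w)\Big),\qquad\chi\in\{0,1\}.
$$

We have $P(0)=1$, and $|P(w)|\le4e^{4n}$ for $|w|\le n/T\le1$. By Cauchy's estimate, on $[0,\varrho]$ the function $P$ differs from its Taylor polynomial of degree $n$ by at most

$$
4e^{4n}\sum_{j>n}e^{-6j}\le0.01.
$$

So (F2) gives $\sum_jl_jP(w_j)\ge0.98$. By Cauchy–Schwarz,

$$
\operatorname{gap}(x)\ge\sum_j|l_j|P(w_j)^2\ge\frac{0.98^2}{1.04}>\frac34\cdot1.05 .
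$$

This proves the first inequality of the theorem.

The direct sum is $\mu$-strongly convex with

$$
\mu=\frac{\varrho}{64n^2\lambda}=\frac{e^{-6}}{64n\lambda T}\ge \frac{c}{\lambda T\log T}.
$$

For any $\mu$-strongly convex problem with $y_i^0=\nabla f_i(x^0)$,

$$
R^2\le\|x^0\|^2+\lambda N\|x^0\|_H^2\le2(\mu^{-1}+\lambda N)\operatorname{gap}(x^0). \tag{15}
$$

Since $N\le T$, the second inequality follows. ∎

### A.7 Proof of Corollary 5.1

If $T\ge N^{1+1/p}$, then $\log(eT/N)\ge(\log T)/(p+1)$. Part 1 now follows from Theorems 5.1 and 5.2.

For part 2, Theorem 5.1 and (15) bound the expected ratio of final to initial gap by

$$
\frac{C(\kappa+N)}{T\log(eT/N)}.
$$

This is at most $\frac12$ for $T=\lceil C'\kappa/\log\kappa\rceil$ when $C'$ is large enough.

Conversely, take $T=\lfloor c'\kappa/\log\kappa\rfloor$ with $c'$ small enough. For large $N$ we have $N\le T\le N^p$, and the problem of Theorem 5.2 is $(L/\kappa)$-strongly convex. On it, the expected ratio is at least $\frac34(1-1/N)>\frac12$. The sets $\mathcal W_T$ increase with $T$, so every shorter run fails as well. ∎
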